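# Worst-Case Iteration Bounds for Newton's Method for the Nearest Doubly Stochastic Matrix with a Prescribed Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Chu, and Tan compute the doubly stochastic matrix nearest to $T\in\mathbb R^{n\times n}$, with prescribed entry $t_{1,1}\in(0,1)$, by a Newton–CG method with a line search. They prove asymptotic quadratic convergence when a nondegeneracy margin $\nu$ is positive. For the same algorithm under the same hypotheses, in exact arithmetic and with CG started at zero, we prove that the error after $k>N$ iterations is at most $2^{-2^{k-N}}$, where
$$N=O\big(n^8\log n+n^5g_0/\tau^2+n^6\log(1/\nu)\big).$$
Here $g_0$ is the initial dual gap and $\tau=\min\{t_{1,1},1-t_{1,1}\}$. Examples show that $N$ must grow at least like $n^2$, $g_0/\tau^2$, and $\log(1/\nu)$. If singular Jacobians are repaired by a known vertex step, then the hypothesis $\nu>0$ and the last term disappear. When no entry is prescribed, this variant, started from a dual solution of an assignment problem and run with exact linear solves, terminates in $O(n^8\log n)$ iterations for every real $T$.

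**Key words.** doubly stochastic matrix, semismooth Newton method, quadratic convergence, iteration complexity, total unimodularity

**AMS subject classifications.** 65K05, 15B51, 90C20, 90C60

## 1. Introduction

A square matrix is *doubly stochastic* when its entries are nonnegative and each row and each column sums to one. Given $T\in\mathbb R^{n\times n}$ with $n\ge2$ and $0\le t_{1,1}\le1$, we consider the problem
$$
\min\ \tfrac12\|M-T\|_F^2\quad\text{s.t.}\quad M\mathbf 1=\mathbf 1,\quad M^T\mathbf 1=\mathbf 1,\quad M_{1,1}=t_{1,1},\quad M\ge0. \tag{1}
$$
It comes from the model reduction of circuit networks [1, 5]. We denote its unique solution by $M^\star$.

Bai, Chu, and Tan [1] solve the dual of (1) by a semismooth Newton method with conjugate gradient (CG) inner iterations and an Armijo line search. Suppose that $0<t_{1,1}<1$. Form $L^\star$ from $M^\star$ by deleting the last column, setting the $(1,1)$ entry to zero, and dividing the first row and the first column by $\sqrt{1-t_{1,1}}$. Put
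$$\nu:=1-\|L^\star\|_2\in[0,1].$$
Their main result [1, Theorem 3.1] is that the iterates converge quadratically if $\nu>0$.

Li, Sun, and Toh [8] developed a dual Newton method for very large instances without a prescribed entry. Hu, Im, Li, and Wolkowicz [7] obtained local quadratic convergence on degenerate instances by moving to a dual vertex before each Newton step. The work closest to ours is that of Ding, Feng, and Li [3]. They combine a monotone vertex step with a Wolfe line search, and prove global and eventually superlinear convergence for general polyhedral projections.

These convergence theorems are asymptotic and do not bound the number of iterations that precede the fast phase. The argument in [1] applies once the iterates have reached the quadratic pieces of the dual function that contain the solution. The neighborhood in which this is guaranteed can be arbitrarily small, even when $n$, $t_{1,1}$, and $M^\star$ are fixed. Other algorithms solve (1) in strongly polynomial time [2, 6, 13], and polynomial bounds in terms of circuit imbalances are known for some active-set methods for nonnegative least squares [4]. We know of no polynomial worst-case bound for the line search Newton method of [1] or for its vertex variant.

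In this paper we prove such bounds, in exact arithmetic. Let $g_0$ be the initial dual gap. Let $\tau=\min\{t_{1,1},1-t_{1,1}\}$ if $0<t_{1,1}<1$, and $\tau=1$ otherwise. Under the hypotheses of [1], all but
$$O\big(n^8\log n+n^5g_0/\tau^2+n^6\log(1/\nu)\big)$$
iterations of the unmodified algorithm are full Newton steps that square the residual, up to a factor $O(n^3)$. With vertex steps, the last term and both hypotheses can be dropped. A suitable starting point gives $g_0\le n/2$ for every real $T$. For the algorithm of [1] we also show that the dependence on $g_0/\tau^2$ and on $\log(1/\nu)$ is optimal up to powers of $n$, and that the first term cannot be reduced below order $n^2$.

The main observation is that the error of a Newton step is controlled by one number attached to its active set. Although there are exponentially many active sets, these numbers lie in $O(n^2)$ short intervals on a logarithmic scale. We count the intervals by adapting an argument of Goemans from Radzik's analysis of Newton's method for fractional combinatorial optimization [9]. The idea of combining a linear rate with a combinatorial count also appears in Ye's analysis of policy iteration [14].

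We use the following notation.

- Matrix variables are identified with vectors, whose positions are indexed by $e$. Thus $\|\cdot\|$ is the Euclidean norm or the Frobenius norm.
- $\mathbf 1$ is the vector of ones, $Z_+$ is the entrywise positive part of $Z$, and $\log_+y=\max\{0,\ln y\}$.
- $a_e$ is column $e$ of a matrix $A$, and $A_I$ is the submatrix with columns in $I$.

## 2. Newton's method

We work with the problem
$$
\min\ \tfrac12\|M-T\|^2\quad\text{s.t.}\quad AM=b,\quad M\ge0, \tag{2}
$$
under the following standing assumptions: (2) is feasible, and $A\in\mathbb R^{d\times m}$ is totally unimodular and has rank $d\geq 1$. We fix $\Lambda\ge\|A\|_2^2$, set $\kappa:=\Lambda d^2$, and fix $\tau\in(0,1]$ such that
$$
\chi\in\{0,\pm1\}^d,\quad \chi^Tb\ne0\quad\Longrightarrow\quad|\chi^Tb|\ge\tau. \tag{3}
$$

For problem (1) we follow [1]: $AM$ lists the $n$ row sums of $M$, its first $n-1$ column sums, and $M_{1,1}$. This $A$ is a bipartite incidence matrix with one row deleted and a unit row added, so it is totally unimodular. We may take
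$$
d=2n,\qquad m=n^2,\qquad \Lambda=2n+1,\qquad \kappa=O(n^3), \tag{4}
$$
and the $\tau$ of section 1 satisfies (3). If no entry is prescribed, then $d=2n-1$ and $\tau=1$.

We need two standard consequences of total unimodularity [10, 12].

- If $A_B$ is a nonsingular $d\times d$ submatrix, then $A_B^{-1}$ has entries in $\{0,\pm1\}$. In particular, $\|A_B^{-1}\|_2\le d$.
- Every $w\in\ker A$ is a nonnegative combination of vectors $\chi\in\ker A\cap\{0,\pm1\}^m$ that *conform* to $w$. This means that $\chi_e\neq0$ implies $\chi_ew_e>0$.

Write $V_I:=A_IA_I^T$. The first property gives
$$
d^{-2}\|h\|^2\le h^TV_Ih\le\Lambda\|h\|^2\quad\text{for all } h,\ \text{ whenever $V_I$ is nonsingular.} \tag{5}
$$

For $x\in\mathbb R^d$ put $Z(x):=T+A^Tx$ and $M(x):=Z(x)_+$. The dual of (2) is the minimization of the convex function
$$
\theta(x):=\tfrac12\|M(x)\|^2-b^Tx-\tfrac12\|T\|^2 .
$$
Its gradient $F(x):=AM(x)-b$ is Lipschitz continuous with constant $\Lambda$. Since the constraints are linear, $\theta$ has a minimizer $x^\star$, and $M^\star=M(x^\star)$ and $\theta(x^\star)=-\frac12\|M^\star-T\|^2$. Define
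$$g(x):=\theta(x)-\theta(x^\star),\qquad \mu(x):=\sqrt{2g(x)}.$$

For a feasible $Y$, the substitution $b^Tx=Y^T(Z(x)-T)$ gives
$$
g(x)\le\theta(x)+\tfrac12\|Y-T\|^2=\tfrac12\|M(x)-Y\|^2+Y^T\big(M(x)-Z(x)\big), \tag{6}
$$
with equality when $Y=M^\star$. From (6) and the Lipschitz continuity of $F$ we get
$$
\|M(x)-M^\star\|\le\mu(x),\qquad \|F(x)\|\le\sqrt\Lambda\,\mu(x). \tag{7}
$$

Our first result reverses the second inequality. Local bounds of this type with data-dependent constants are well known; see [11] and [3, Lemma 3]. We need a version in which neither the constant nor the region depends on $T$.

**Theorem 2.1.** *If $\|F(x)\|<\tau/\sqrt d$, then $\mu(x)\le d\,\|F(x)\|$.*

*Proof.* Write $F=F(x)$, and let $S$ be the support of $M(x)$. We first show that some feasible point is supported in $S$.

By Carathéodory's theorem, $b+F=AW$ for some $W\ge0$ whose support lies in $S$ and indexes linearly independent columns. Extend these columns to a basis $A_B$. Let $Y$ equal $A_B^{-1}b$ on $B$ and zero elsewhere. Each $Y_e$ has the form $\chi^Tb$ with $\chi\in\{0,\pm1\}^d$, and
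$$|Y_e-W_e|\le\|F\|_1<\tau .$$
By (3), $Y_e\ge0$ for all $e$, and $Y_e=0$ whenever $W_e=0$. Thus $Y$ is feasible and supported in $S$.

Now let $Y$ be the feasible point supported in $S$ that is nearest to $M(x)$, and put $U=Y-M(x)$. No nonzero $h\in\ker A$ conforms to $U$, for otherwise $Y-\epsilon h$ would be a nearer such point for small $\epsilon>0$. Hence the polyhedron
$$\{U':\ AU'=-F,\ U'\text{ conforms to }U\}$$
is bounded. It contains $U$, and each of its vertices is a vector $-A_B^{-1}F$, for some basis $B$, padded with zeros. Therefore $\|U\|\le d\|F\|$.

Finally, $M(x)-Z(x)$ vanishes on $S$, so (6) gives $g(x)\le\frac12\|U\|^2$. ∎

We next study a single Newton step. Call an index set $I$ *admissible at $x$* if $V_I$ is nonsingular and
$$\{e:Z_e(x)>0\}\subseteq I\subseteq\{e:Z_e(x)\ge0\}.$$
In that case the quadratic function
$$\theta_I(y):=\tfrac12\|Z_I(y)\|^2-b^Ty-\tfrac12\|T\|^2$$
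has Hessian $V_I$, and it has the same value and gradient as $\theta$ at $x$.

For nonempty $I$ define
$$
\omega_I:=\min_y\ \max\Big\{\max_{e\in I}|Z_e(y)-M^\star_e|,\ \max_{e\notin I}\big(Z_e(y)-M^\star_e\big)\Big\},\qquad
\sigma_I:=\max\Big\{\omega_I,\ \max_{e\notin I}M_e^\star\Big\},
$$
where empty maxima are omitted. The minimum is attained, because it is the value of a linear program that is bounded below by zero. The number $\sigma_I$ measures how far $I$ is from being the active set of a dual solution. It does not depend on the current iterate.

**Theorem 2.2.** *Let $I$ be admissible at $x$, and put $K:=3\kappa\sqrt{m\Lambda}$. Then $\sigma_I\le\mu(x)$. Moreover, for any $\Delta\in\mathbb R^d$, with*
$$r:=F(x)+V_I\Delta,\qquad E:=\kappa\|r\|+K\sigma_I,$$
*we have*
$$
\|F(x+\Delta)\|\le\|r\|+E, \tag{8}
$$
$$
\theta(x+\Delta)\le\theta(x)+F(x)^T\Delta+\tfrac12\Delta^TV_I\Delta+\frac{E^2}{2\Lambda}. \tag{9}
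$$

*Proof.* We have $Z_e(x)=M_e(x)$ on $I$ and $Z_e(x)\le0=M_e(x)$ off $I$. The choice $y=x$ therefore gives $\sigma_I\le\|M(x)-M^\star\|_\infty\le\mu(x)$.

Define $P(y)\in\mathbb R^m$ by $P_e(y)=(-Z_e(y))_+$ on $I$ and $P_e(y)=(Z_e(y))_+$ off $I$. For every $y$,
$$
F(y)=\nabla\theta_I(y)+AP(y),\qquad \theta(y)\le\theta_I(y)+\tfrac12\|P(y)\|^2. \tag{10}
$$

Let $y'$ attain $\omega_I$. Then $Z_e(y')\ge-\sigma_I$ on $I$ and $Z_e(y')\le2\sigma_I$ off $I$, so $\|P(y')\|\le2\sqrt m\,\sigma_I$. Since $b=AM^\star$, we also have $\nabla\theta_I(y')=Aw$, where $w_e=Z_e(y')-M_e^\star$ on $I$ and $w_e=-M_e^\star$ off $I$. Here $\|w\|\le\sqrt m\,\sigma_I$.

Since $\nabla\theta_I(x+\Delta)=r$, it follows that $x+\Delta-y'=V_I^{-1}(r-Aw)$. The vector $P$ is a nonexpansive function of $Z$, so (5) yields
$$
\sqrt\Lambda\,\|P(x+\Delta)\|\le2\sqrt{m\Lambda}\,\sigma_I+\kappa\big(\|r\|+\sqrt{m\Lambda}\,\sigma_I\big)\le E .
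$$
Inserting this in (10) proves (8) and (9). ∎

Thus an exact Newton step reduces the residual to about $\sigma_I$, and $\sigma_I$ never exceeds the present error $\mu(x)$. Up to polynomial factors, the step can fail only when the error is comparable to some $\sigma_I$. The next theorem shows that there are few such levels.

**Theorem 2.3.** *There are positive numbers $s_1,\dots,s_q$, with $q<8m$, such that every positive $\sigma_I$ lies in one of the intervals*
$$J_i:=[\,s_i/(3m^2),\ s_i\,].$$

*Proof.* By linear programming duality,
$$
\omega_I=\max\{(T-M^\star)^Tw:\ Aw=0,\ \|w\|_1\le1,\ w_e\ge0\text{ for }e\notin I\}.
$$
Suppose that $\omega_I>0$. Write a maximizer as $w=\sum_j\lambda_j\chi_j$, where $\lambda_j>0$ and the nonzero vectors $\chi_j\in\ker A\cap\{0,\pm1\}^m$ conform to $w$. Each $\chi_j/\|\chi_j\|_1$ is feasible for this program, and $\sum_j\lambda_j\|\chi_j\|_1\le1$. Hence one of these normalized vectors is also a maximizer.

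Let $v=(T-M^\star,M^\star)\in\mathbb R^{2m}$, and let $\Sigma$ be the set of positive numbers of the form $\chi^Tv$ with $\chi\in\{0,\pm1\}^{2m}$. We have shown that every positive $\sigma_I$ equals $s/j$ for some $s\in\Sigma$ and some $1\le j\le m$.

If $\Sigma$ is empty there is nothing to prove. Otherwise put $R=3m$ and $s_1=\max\Sigma$. As long as possible, let $s_{i+1}$ be the largest element of $\Sigma$ not exceeding $s_i/R$. The intervals $(s_i/R,s_i]$ cover $\Sigma$, so the $J_i$ cover the positive $\sigma_I$.

Suppose that $q\ge8m$. Since $(R-1)\sum_{j>i}s_j<s_i$, the $R^{8m}$ sums
$$\sum_{i=1}^{8m}c_is_i,\qquad c_i\in\{0,\dots,R-1\},$$
are distinct. Each is the inner product of $v$ with an integer vector whose entries are at most $8m(R-1)$ in absolute value. Therefore $R^{8m}\le(16mR)^{2m}$. This says that $27m^3\le16m$, which is false. ∎

The algorithm of [1] takes a Newton step only if the positive entries of $M(x)$ give a nonsingular Jacobian. To measure when this happens, let $\gamma$ be the largest positive number such that the columns $a_e$ with $M_e^\star\ge\gamma$ span $\mathbb R^d$. Set $\gamma=0$ if there is no such number. For problem (1), we regard position $(i,j)$ as an edge joining row $i$ to column $j$.

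**Theorem 2.4.** *Consider (1) with $0<t_{1,1}<1$.*

(i) *We have $\gamma\ge\tau\nu/(2n)$.*

(ii) *If the positions $e\ne(1,1)$ with $M^\star_e\ge c$ connect all rows and columns, then $\nu\ge c/(2n-1)^2$.*

*Proof.* Let $a_e'\in\mathbb R^{2n-1}$ be $a_e$ without its last coordinate. As in [1, Theorem 2.6],
$$
\mathcal N:=\sum_{e\ne(1,1)}M^\star_e\,a_e'a_e'^T=D^{1/2}\begin{bmatrix}I_n&L^\star\\ L^{\star T}&I_{n-1}\end{bmatrix}D^{1/2},
$$
where $D$ is diagonal with entries in $\{1-t_{1,1},1\}$. The smallest eigenvalue of the middle factor is $\nu$. Hence
$$\tau\nu\le\lambda_{\min}(\mathcal N)\le\nu.$$

(i) We may assume that $c:=\tau\nu/(2n)>0$. Suppose that a unit vector $h$ is orthogonal to all $a'_e$ with $e\neq(1,1)$ and $M^\star_e\ge c$. Since $\sum_e(a_e'^Th)^2\le2n$, we get $h^T\mathcal Nh<2nc=\tau\nu$, a contradiction. So these $a_e'$ span $\mathbb R^{2n-1}$. The column $a_{(1,1)}$ is the only one with a nonzero last coordinate, and $M^\star_{1,1}\ge\tau\ge c$. Hence $\gamma\ge c$.

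(ii) By connectedness, the corresponding vectors $a_e'$ span $\mathbb R^{2n-1}$. Applying (5) to $A$ without its last row gives $\lambda_{\min}(\mathcal N)\ge c/(2n-1)^2$. ∎

## 3. Numerical algorithm

We first restate the method of [1] for problem (2). Arithmetic is exact, and CG is always started at zero. The method stops if $F(x^{(k)})=0$, and we then regard the sequence as constant from that point on. We write $F_k=F(x^{(k)})$, $g_k=g(x^{(k)})$, and $\mu_k=\mu(x^{(k)})$.

**Algorithm 1** (Bai, Chu, and Tan [1]).

*Step 0.* Choose $x^{(0)}\in\mathbb R^d$, $\eta\in(0,1)$, and $\rho,\delta\in(0,1/2)$. Set $k=0$.

*Step 1.* Set $x=x^{(k)}$, $I=\{e:Z_e(x)>0\}$, and $\eta_k=\min\{\eta,\|F_k\|\}$.

*Step 2.* If $V_I$ is nonsingular, let $\Delta$ be a CG iterate for $V_I\Delta=-F_k$ whose residual $r_k=F_k+V_I\Delta$ satisfies $\|r_k\|\le\eta_k\|F_k\|$. Take $\Delta=-F_k$ instead if $V_I$ is singular or if the CG iterate violates
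$$
F_k^T\Delta\le-\eta_k\|\Delta\|^2 . \tag{11}
$$

*Step 3.* Let $\alpha$ be the largest of $1,\rho,\rho^2,\dots$ such that $\theta(x+\alpha\Delta)\le\theta(x)+\delta\alpha F_k^T\Delta$. Set $x^{(k+1)}=x+\alpha\Delta$, increase $k$ by one, and return to Step 1.

The residual test in Step 2 can always be met, and the exact solution $r_k=0$ is an allowed choice.

The second algorithm adds the vertex step of [7], with the monotonicity requirement of [3].

**Algorithm 2** (Algorithm 1 with vertex steps). Proceed as in Algorithm 1, with one addition. If $V_I$ is singular after Step 1, replace $(x,I)$ by any pair $(\hat x,\hat I)$ such that
$$
M(\hat x)=M(x),\qquad \theta(\hat x)\le\theta(x),\qquad \hat I\text{ is admissible at }\hat x .
$$

This replacement does not change $F$, and a suitable pair can be found with at most $d$ ratio tests. To see this, let $I=\{e:Z_e(x)\ge0\}$. If $V_I$ is singular, choose $h\ne0$ with $A_I^Th=0$ and $b^Th\ge0$. If $A^Th\le0$, then $b^Th=M^{\star T}A^Th\le0$, so $b^Th=0$ and we replace $h$ by $-h$. Now $A^Th$ has a positive entry. Move along $h$ until the first negative entry of $Z$ reaches zero. This preserves $M(x)$, does not increase $\theta$, and increases the rank of $A_I$.

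We call an iteration *near* if $\|F_k\|<\tau/\sqrt d$.

**Theorem 3.1.** *For either algorithm, the sequence $\mu_k$ is nonincreasing, and at most $d\kappa\Lambda g_0/(\delta\rho\tau^2)$ iterations are not near. Every near iteration satisfies*
$$
\mu_k\le\sqrt d,\qquad \mu_{k+1}\le e^{-\delta\rho/\kappa^2}\mu_k. \tag{12}
$$

*Proof.* Since $\eta_k<1$, CG performs at least one step. Its iterate therefore minimizes $F_k^T\Delta+\frac12\Delta^TV_I\Delta$ over a subspace containing $F_k$. Together with (5), this gives
$$
-F_k^T\Delta=\Delta^TV_I\Delta\ge\max\{\|\Delta\|^2/d^2,\ \|F_k\|^2/\Lambda\}. \tag{13}
$$
The same lower bound on $-F_k^T\Delta$ holds for $\Delta=-F_k$.

We have $\theta(x+\alpha\Delta)\le\theta(x)+\alpha F_k^T\Delta+\frac12\alpha^2\Lambda\|\Delta\|^2$. Hence every $\alpha\le1/\kappa$ passes the test in Step 3, the accepted step is at least $\rho/\kappa$, and
$$
g_{k+1}\le g_k-\frac{\delta\rho}{\kappa\Lambda}\|F_k\|^2. \tag{14}
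$$
Summing (14) bounds the number of iterations that are not near.

For a near iteration, Theorem 2.1 gives $\mu_k\le d\|F_k\|\le\sqrt d$. Then (14) gives $g_{k+1}\le(1-2\delta\rho/\kappa^2)g_k$, which implies (12). ∎

We now prove the main result.

**Theorem 3.2.** *Apply Algorithm 2 to (2), or apply Algorithm 1 and assume that $\gamma>0$. For every starting point there is an integer*
$$
N\le C\Big(m\kappa^2\ln(2m\kappa)+d\kappa\Lambda\,\frac{g_0}{\tau^2}+\kappa^2\log_+\frac{\mu_0}{\gamma}\Big) \tag{15}
$$
*with the properties below. The constant $C$ depends only on $\delta$ and $\rho$, and the last term is omitted for Algorithm 2.*

(i) *All but at most $N$ iterations take the full Newton–CG step and satisfy*
$$
\|F_{k+1}\|\le3\kappa\|r_k\|\le3\kappa\|F_k\|^2. \tag{16}
$$
*In particular, with exact linear solves the algorithm finds $M^\star$ in at most $N+1$ iterations.*

(ii) *For every $k>N$,*
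$$\max\{\|F_k\|,\ \|M(x^{(k)})-M^\star\|\}\le2^{-2^{k-N}}.$$

(iii) *For Algorithm 1, the bound in (ii) also holds for $\|x^{(k)}-x^\star\|$, and all but at most $N$ iterations satisfy*
$$\|x^{(k+1)}-x^\star\|\le3\kappa^2\Lambda\|x^{(k)}-x^\star\|^2 .$$

*Proof.* Put $\beta=\sqrt{1-2\delta}$ and $\Gamma=3\kappa K/\beta$. Then $\Gamma\ge\max\{3K,9\kappa^2\}$ and $\ln\Gamma=O(\ln(2m\kappa))$. By Theorem 3.1, for $0<a\le a'$,
$$
\#\{k:\ k\text{ is near and }\mu_k\in[a,a']\}\le1+\frac{\kappa^2}{\delta\rho}\ln\frac{a'}a. \tag{17}
$$
We set aside five classes of iterations, and we let $N$ be their total number.

*Class 1: iterations that are not near.* These are counted in Theorem 3.1.

*Class 2: near iterations with $\|F_k\|>1/\Gamma$.* By (7) and (12), they have $\mu_k\in[1/(\Gamma\sqrt\Lambda),\sqrt d]$. By (17), there are $O(\kappa^2\ln(2m\kappa))$ of them.

*Class 3, for Algorithm 1 only: near iterations with $\mu_k\ge\gamma$.* By (17), there are at most $1+\kappa^2\log_+(\mu_0/\gamma)/(\delta\rho)$ of them.

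In every remaining iteration, the set $I$ used in Step 2 is admissible at $x$. For Algorithm 2 this holds by construction. For Algorithm 1, the inequality $\mu_k<\gamma$ and (7) show that $I$ contains every $e$ with $M_e^\star\ge\gamma$.

Since $\eta_k\le1/\Gamma\le d^{-2}$, (13) implies (11). So the CG direction is used, and
$$\|r_k\|\le\|F_k\|^2\le\|F_k\|/\Gamma.$$
Write $\sigma_k$ for $\sigma_I$. Theorems 2.1 and 2.2 give
$$
\sigma_k\le\mu_k\le d\|F_k\|. \tag{18}
$$
With the numbers $s_i$ of Theorem 2.3, put $W_i:=[\,s_i/(3m^2),\ d\Gamma s_i\,]$.

*Class 4: remaining iterations with $\sigma_k>\|F_k\|/\Gamma$.* Here $\sigma_k\in J_i$ for some $i$, and (18) gives $\mu_k\in W_i$.

Outside Classes 1–4, the number $E$ of Theorem 2.2 satisfies $E\le(\kappa+K)\|F_k\|/\Gamma\le\beta\|F_k\|$. By (9) and (13),
$$
\theta(x+\Delta)-\theta(x)\le\tfrac12F_k^T\Delta+\big(\tfrac12-\delta\big)\frac{\|F_k\|^2}{\Lambda}\le\delta F_k^T\Delta .
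$$
The full step is therefore accepted, and (8) gives
$$
\|F_{k+1}\|\le2\kappa\|r_k\|+K\sigma_k. \tag{19}
$$

*Class 5: remaining iterations with $K\sigma_k>\kappa\|r_k\|$.* Again $\sigma_k\in J_i$ for some $i$. By (19), $\|F_{k+1}\|\le3K\sigma_k\le\|F_k\|$. So Theorem 2.1 applies at $x^{(k+1)}$ and gives
$$\mu_{k+1}\le3dK\sigma_k\le d\Gamma s_i.$$
Any later iteration $l$ of Class 5 with $\sigma_l\in J_i$ has $\sigma_l\le\mu_l\le\mu_{k+1}$, and hence $\mu_l\in W_i$.

Thus, for each $i$, all but at most one of the iterations of Classes 4 and 5 with $\sigma_k\in J_i$ have $\mu_k\in W_i$. By Theorem 2.3 and (17), these two classes contain at most
$$8m\Big(2+\frac{\kappa^2}{\delta\rho}\ln(3m^2d\Gamma)\Big)$$
iterations. Adding the counts gives (15).

Call an iteration *regular* if it lies in none of the five classes. A regular iteration has $K\sigma_k\le\kappa\|r_k\|$, so (19) implies (16). This proves (i).

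For (ii), put $\varphi_k:=3d\kappa\Lambda\mu_k$. This sequence is nonincreasing, and by (7) it bounds both quantities in (ii). In a regular iteration, (18) gives $\varphi_k\le3\kappa^2/\Gamma<1/2$, and (16) gives $\|F_{k+1}\|\le\|F_k\|$. Hence, by Theorem 2.1, (16), and (7),
$$
\mu_{k+1}\le d\|F_{k+1}\|\le3d\kappa\Lambda\mu_k^2,\qquad\text{that is,}\qquad\varphi_{k+1}\le\varphi_k^2 .
$$
Unless the algorithm has stopped, at least $k-N$ of its first $k$ iterations are regular. Therefore $\varphi_k\le2^{-2^{k-N}}$.

For (iii), let $J=\{e:M^\star_e\ge\gamma\}$. From the first regular iteration on we have $\mu_k<\gamma$, so
$$A_J^T(x^{(k)}-x^\star)=M_J(x^{(k)})-M_J^\star.$$
The same holds once the algorithm has stopped. By (5), $\|x^{(k)}-x^\star\|\le d\mu_k\le\varphi_k$. In a regular iteration we also obtain
$$\|x^{(k+1)}-x^\star\|\le d^2\|F_{k+1}\|\le3\kappa d^2\Lambda^2\|x^{(k)}-x^\star\|^2,$$
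and $\kappa d^2\Lambda^2=\kappa^2\Lambda$. ∎

We now return to problem (1), with $\delta$ and $\rho$ fixed.

**Corollary 3.3.** *Consider (1) with an arbitrary starting point.*

(i) *If $0<t_{1,1}<1$ and $\nu>0$, then Algorithm 1 satisfies Theorem 3.2 with*
$$N=O\big(n^8\log n+n^5g_0/\tau^2+n^6\log(1/\nu)\big).$$

(ii) *For any $t_{1,1}\in[0,1]$ and $0<\varepsilon<1$, Algorithm 1 achieves $\|M(x^{(k)})-M^\star\|\le\varepsilon$ within $O(n^5g_0/\tau^2+n^6\log(n/\varepsilon))$ iterations.*

(iii) *For any $t_{1,1}\in[0,1]$, Algorithm 2 satisfies Theorem 3.2 with*
$$N=O\big(n^8\log n+n^5g_0/\tau^2\big).$$

(iv) *The starting point of [1], defined by $AZ(x^{(0)})=b$, has $g_0\le\frac12\|T-M^\star\|^2$. Any solution $x^{(0)}$ of*
$$
\max\ b^Tx\quad\text{s.t.}\quad Z(x)\le0 \tag{20}
$$
*has $g_0\le n/2$.*

*Parts (ii)–(iv) also hold, with $\tau=1$, when no entry is prescribed.*

*Proof.* Parts (ii) and (iii) follow from (4) and Theorems 3.1 and 3.2.

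For (i), Theorem 2.4 gives $\gamma\ge\tau\nu/(2n)>0$. Since $\log_+y\le y^2/2$,
$$
\log_+\frac{\mu_0}{\gamma}\le\log_+\frac{\mu_0}{\tau\sqrt n}+\ln\frac{2n^{3/2}}{\nu}\le\frac{g_0}{n\tau^2}+\ln\frac{2n^{3/2}}\nu .
$$
Now insert this and (4) in (15).

For (iv), an entrywise comparison in (6) gives $g(x)\le\frac12\|Z(x)-M^\star\|^2$. At the starting point of [1], $Z(x^{(0)})$ is the projection of $T$ onto an affine space containing $M^\star$. This proves the first bound.

Problem (20) is the linear programming dual of maximizing $T^TY$ over the feasible $Y$. By complementary slackness, an optimal $Y$ satisfies $Y^TZ(x^{(0)})=0$. Since $M(x^{(0)})=0$, (6) gives $g_0\le\frac12\|Y\|^2\le n/2$. ∎

*Remark 1.* Part (i) contains [1, Theorem 3.1]. Problem (20) is the dual of a transportation problem, and it is solved only once. With this starting point, Algorithm 2 has $N=O(n^8\log n+n^6/\tau^2)$, whatever the other entries of $T$ are. When no entry is prescribed, (20) is the dual of an assignment problem, and $N=O(n^8\log n)$ for every real $T$.

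In the rest of this section we show that Algorithm 1 needs a term of each of the three kinds in Corollary 3.3(i). Each example specifies a starting point and is valid for all allowed values of $\eta$, $\rho$, and $\delta$.

*Example 1 (the term $g_0/\tau^2$).* Let $n=3$, $0<\tau\le1/18$, and $G\ge1$. Let $T$ have diagonal entries $\tau$ and off-diagonal entries $(1-\tau)/2$. Then $M^\star=T$, and Theorem 2.4(ii) gives $\nu\ge1/100$. Start at
$$x^{(0)}=(0,0,0,0,0,\,-G/\tau-\tau/2)^T .$$
By (6), $g_0=G$.

Let $x$ be any iterate and put $Y=Z(x)-T$. In the expression (6) for $g(x)$, all entrywise contributions are nonnegative and their sum is at most $G$. Hence $Y_{1,2},Y_{3,1}\le\sqrt{2G}$ and $-Y_{3,2}\le\frac12+4G$. It follows that
$$x_1+x_4=Y_{1,2}+Y_{3,1}-Y_{3,2}\le8G.$$

While $Z_{1,1}=\tau+x_1+x_4+x_6\le0$, the last row of $V_I$ is zero. Algorithm 1 then takes a gradient step, which increases $x_6$ by at most $\tau$. By induction,
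$$Z_{1,1}(x^{(k)})\le\tau/2+8G-G/\tau+k\tau\le0\qquad\text{for }k\le G/(2\tau^2).$$
So the algorithm takes at least $g_0/(2\tau^2)$ gradient steps before its first Newton step.

*Example 2 (the term $\log(1/\nu)$).* For $0\le c\le1/10$ let
$$
T=\begin{bmatrix}\frac12&\frac12&-1\\ \frac12&\frac12&2c\\ -1&2c&1\end{bmatrix},\qquad
M^\star=\begin{bmatrix}\frac12&\frac12&0\\ \frac12&\frac12-c&c\\ 0&c&1-c\end{bmatrix}.
$$
This $M^\star$ is optimal, since it is feasible and equals $M(x^\star)$ for $x^\star=(0,-c,-c,c,0,-c)^T$. Here $\tau=1/2$ and $\gamma=c$, and Theorem 2.4 gives $c/25\le\nu\le12c$.

Let $I=\{(1,1),(1,2),(2,1),(2,2),(3,3)\}$. The matrix $V_I$ is singular, because $|I|=5<d$. Let $\lambda\in(0,1/5)$ be a root of $\lambda^3-7\lambda^2+12\lambda-2$. Direct substitution shows that $V_Ih=\lambda h$ for
$$h=\Big(3-\lambda,\ -1,\ 0,\ 3-\lambda,\ -1,\ -\frac{2(3-\lambda)}{1-\lambda}\Big)^T.$$

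For $2c\le s\le1/5$, the support of $M(sh)$ is $I$, and $F(sh)=\lambda sh$. If also $(1-\lambda)s\ge2c$, then the unit gradient step decreases $\theta$ by $(1-\lambda/2)\|F(sh)\|^2$ and is accepted. From $x^{(0)}=h/5$, for which $g_0=O(1)$, Algorithm 1 therefore generates
$$x^{(k)}=(1-\lambda)^kh/5\qquad\text{as long as }(1-\lambda)^k\ge10c .$$
For $c>0$ it takes at least $4\ln(1/(250\nu))$ gradient steps. For $c=0$ its convergence is exactly linear. Thus the hypothesis $\nu>0$ cannot be removed without changing the algorithm.

*Example 3 (a term of order $n^2$).* Let $n=10p$ with $p\ge2$. We construct instances with $t_{1,1}=1/2$, $\nu\ge1/(8n^3)$, and $g_0$ arbitrarily small, on which both algorithms, with exact linear solves, take exactly $n^2/100$ iterations.

Put $\ell=5p$, and let $y=(\frac12,1,\dots,1)^T$ and $y'=(1,\dots,1,\frac12)^T$ in $\mathbb R^\ell$. Define
$$
M^\star=\begin{bmatrix}\operatorname{diag}(\frac12,0,\dots,0)&yy'^T/(\ell-\frac12)\\[2pt] y'y^T/(\ell-\frac12)&\operatorname{diag}(0,\dots,0,\frac12)\end{bmatrix}.
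$$
This matrix is doubly stochastic. Its positive entries are at least $1/(2n)$, and its support $S$ connects all rows and columns even without $(1,1)$. Hence $V_S$ is nonsingular, and $\nu\ge1/(8n^3)$ by Theorem 2.4(ii).

Let $Q$ be the set of positions in the trailing $p\times p$ block. We claim that
$$
a_{e'}^TV_I^{-1}a_e>0\qquad\text{whenever } e,e'\in Q\text{ and }S\subseteq I\subseteq S\cup Q. \tag{21}
$$

To prove this, let $Y=A^TV_I^{-1}a_e$, and write $Y_{i,j}=u_i+v_j$ for $(i,j)\ne(1,1)$. The restriction of $Y$ to $I$ has the same row sums, column sums, and $(1,1)$ entry as the matrix with a single one in position $e$. In particular, $Y_{1,1}=0$.

Let $\bar u$ and $\bar v$ be the means of $u_i$ and $v_j$ over the indices greater than $\ell$. The first $\ell$ column equations give $v_j=-\bar u$ for $j\le\ell$, and the first $\ell$ row equations give $u_i=-\bar v$ for $i\le\ell$. Summing the last $\ell$ row equations then gives
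$$
\sum_{(i,j)\in I\cap Q}Y_{i,j}=1. \tag{22}
$$

Put $w=\bar u+\bar v$. Let $\xi\in\mathbb R^{2p}$ list $u_i-\bar u$ and $v_j-\bar v$ for the last $p$ rows and columns. Let $B$ be the vertex–edge incidence matrix of $I\cap Q$ on these $2p$ vertices, and let $c_e\in\mathbb R^{2p}$ be the incidence vector of $e$. The equations for these rows and columns read
$$H\xi=c_e-wB\mathbf 1,\qquad H:=\ell I_{2p}+BB^T.$$
The matrix $H$ is symmetric and diagonally dominant with margin $\ell$, so $\|H^{-1}\|_1=\|H^{-1}\|_\infty\le1/\ell$. Thus $\psi:=H^{-1}c_e$ and $\zeta:=H^{-1}B\mathbf 1$ satisfy
$$\|\psi\|_1\le2/\ell,\qquad\|\zeta\|_\infty\le1/5.$$
The individual equations in $H\psi=c_e$ then show that every entry of $\psi$ is at least $-2/\ell^2$.

Writing $j'$ for the vertex of column $j$, we have
$$Y_{i,j}=w(1-\zeta_i-\zeta_{j'})+\psi_i+\psi_{j'}\qquad\text{for }(i,j)\in Q,$$
and the factor in parentheses lies in $[3/5,7/5]$. The $\psi$ terms contribute at most $p\|\psi\|_1\le2/5$ to (22). Hence $w\ge3/(7p^2)$, and
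$$Y_{i,j}\ge\frac9{35p^2}-\frac4{25p^2}>0\qquad\text{on } Q.$$
This proves (21).

Now enumerate $Q\setminus\{(n,n)\}$ as $e_1,\dots,e_q$, where $q=p^2-1$. For $s,\epsilon>0$, let $T=M^\star$ on $S$, let $T_{e_i}=-s\epsilon^i$, and let all other entries of $T$ be $-1$. Then $M(0)=M^\star$. Since $V_S$ is nonsingular, $x^\star=0$ is the unique dual solution.

For $1\le k\le q+1$ put $I_k=S\cup\{e_k,\dots,e_q\}$ and $V_k=V_{I_k}$. Define
$$
x^{(0)}=sV_1^{-1}a_{e_1},\qquad x^{(k)}=sV_k^{-1}\sum_{i=k}^q\epsilon^ia_{e_i}.
$$
For $k\ge1$ the point $x^{(k)}$ minimizes $\theta_{I_k}$, and $x^{(q+1)}=0$. For $1\le k\le q$,
$$
Z_{e_j}(x^{(k)})=s\big(-\epsilon^j+\epsilon^ka_{e_j}^TV_k^{-1}a_{e_k}+O(\epsilon^{k+1})\big)\qquad(\epsilon\to0).
$$
For small $\epsilon$ this is negative when $j<k$, and by (21) it is positive when $j>k$. It is negative when $j=k$, because $V_k-a_{e_k}a_{e_k}^T=V_{k+1}$ is positive definite and hence $a_{e_k}^TV_k^{-1}a_{e_k}<1$. By (21), $Z_{e_j}(x^{(0)})>0$ for all $j$ when $\epsilon$ is small.

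Fix such an $\epsilon$, and take $s$ so small that all other entries keep their signs. Then the support of $M(x^{(k-1)})$ is $I_k$, so the exact Newton step from $x^{(k-1)}$ leads to $x^{(k)}$. By (13), this step satisfies (11) for small $s$. It also passes the line search, because no entry outside $I_k$ becomes positive and hence
$$\theta(x^{(k)})\le\theta_{I_k}(x^{(k)})=\theta(x^{(k-1)})+\tfrac12F_{k-1}^T\Delta .$$

Both algorithms therefore take exactly $q+1=n^2/100$ iterations, and $g_0\to0$ as $s\to0$. Moreover, the nonzero residuals $F_k=V_{k+1}(x^{(k)}-x^{(k+1)})$, $0\le k\le q$, are proportional to $s$. So $\|F_{k+1}\|/\|F_k\|^2\to\infty$ as $s\to0$ for each $k<q$. Replacing $3\kappa$ in (16) by any other function of $n$ would not remove these exceptional iterations.

## 4. Conclusions

We have turned the asymptotic convergence theorem of [1] into a worst-case bound for the same algorithm under the same hypotheses. In exact arithmetic, the number of iterations that fail to converge quadratically is bounded in terms of $n$, $g_0/\tau^2$, and $\log(1/\nu)$ alone, and each of these quantities is needed. Vertex steps remove the nondegeneracy hypothesis and the dependence on $\nu$.

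The analysis also covers any feasible set of prescribed entries. After these entries are eliminated and dependent equations are deleted, the problem has the form (2) with $d\le2n-1$, $m\le n^2$, and $\Lambda=2n$. If the prescribed values are multiples of $1/q$ for a positive integer $q$, then (3) holds with $\tau=1/q$. Algorithm 2 started from (20) then has $N=O(n^8\log n+n^6q^2)$, for arbitrary real values of the other entries of $T$.

Our bounds concern the iteration count of Newton's method, and we claim no improvement in running time over combinatorial algorithms such as [13]. We leave open the correct power of $n$, between the lower bound $n^2$ and the upper bound $n^8\log n$. We also do not know whether some vertex rule removes the term $g_0/\tau^2$ for Algorithm 2.
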